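\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Z}{\mathcal{Z}_k}

\begin{document}

\title{Spurious holes in maximum likelihood graphon estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the pattern that a maximum likelihood blockmodel draws when it overfits a sparse network. Suppose $k$ classes are fitted to a structureless random graph of mean degree $d$, and let $r=2k\log k/d$. For $r\ge5/6$ and $k\le n^{1/6}$, a typical row of the fitted matrix has $\lfloor r\rfloor$ nearly empty blocks and one partly emptied block of explicit height, and is otherwise flat. Such holes also carry the whole Hellinger error when a very sparse stochastic blockmodel is overfitted. It follows that the Kullback--Leibler risk of the estimator loses its usual rate at a sharp threshold, namely when $k$ reaches the chromatic number of the graph.
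\end{abstract}

\section{Introduction}

Blockmodels with a growing number of classes are the standard histogram estimators for networks \citep{choi12,wolfe13,olhede14}. The size of their error is well understood. Least squares attains the minimax rate \citep{gao15,klopp17}, as does maximum likelihood when the fitted probabilities are confined to a suitable interval \citep{gaucher21}. The likelihood gained by overfitting can also be bounded well enough to select the number of classes \citep{wang17,hu20,cerqueira26}. These results do not describe the form that the error takes, although a fitted blockmodel is usually read as a picture.

The question arises from the analysis of \citet{wolfe13}, who study the unconstrained profile likelihood estimator and single out two obstacles. The labels depend on the data, and a block without edges makes the Kullback--Leibler risk infinite. They address the second by requiring every block to have a large expected number of edges. We ask whether the two obstacles interact: does the likelihood, left free to choose the labels, \emph{seek out} empty blocks? We show that it seeks out nearly empty ones. Among all the ways of fitting noise it selects holes, even when each block expects polynomially many edges, and we find how many holes it makes and how deep they are.

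The selection takes place in a lower-order term of the maximized likelihood. We identify this term with the error probability of a code for the Poisson channel, whose codewords are the rows of the fitted matrix. Our arguments therefore draw on the theory of error exponents \citep{sgb67,wyner88} and on that of random graph colouring \citep{achlioptas05,coja13}. We know of no earlier result that identifies the connectivity matrix of an overfitted maximum likelihood blockmodel with a growing number of classes.

\section{Model and estimator}\label{sec:model}

We work in the setting of \citet{wolfe13}. Given independent uniform variates $\xi_1,\dots,\xi_n$, the entries $A_{ij}$, $i<j$, of a symmetric adjacency matrix are independent Bernoulli variables with means
\[
p_{ij}=\rho f(\xi_i,\xi_j),\qquad \textstyle\iint f=1 .
\]
Here $f$ is the graphon, $\rho=\rho_n$ is the edge density, and $d=n\rho$.

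Let $k$ divide $n$, and put $h=n/k$. As in the network histogram of \citet{olhede14}, the admissible set $\Z$ consists of all assignments $z$ of the nodes to $k$ classes of size $h$. Block $(a,b)$ contains $N_{ab}$ pairs of nodes, where $N_{ab}=h^2$ for $a\ne b$ and $N_{aa}=\binom h2$. We write $\bar A(z)_{ab}$ for its edge density. If $P_\theta(A\mid z)$ is the probability of $A$ under the blockmodel with labels $z$ and connectivity matrix $\theta$, then the profile log-likelihood is
\[
L(A;z)=\max_\theta\log P_\theta(A\mid z)=\log P_{\bar A(z)}(A\mid z).
\]
Let $\hat z$ be any maximizer over $\Z$, and let $\hat\rho$ be the edge density of $A$. The fitted probabilities, the graphon estimator and its Kullback--Leibler risk are
\[
\hat p_{ij}=\bar A(\hat z)_{\hat z_i\hat z_j},\qquad
\hat f(x,y)=\hat\rho^{-1}\bar A(\hat z)_{\lceil kx\rceil\lceil ky\rceil},\qquad
R=\frac{\sum_{i<j}\D(p_{ij}\|\hat p_{ij})}{\sum_{i<j}p_{ij}},
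\]
with $\D$ the Bernoulli Kullback--Leibler divergence.

Two functions of a relative block height $x\ge0$ will recur. They measure its deviance and its squared Hellinger distance from $1$:
\[
\phi(x)=x\log x-x+1,\qquad \eta(x)=(\sqrt x-1)^2 .
\]
We use repeatedly that
\begin{equation}\label{eq:basic}
L(A;z)-\log P_\theta(A\mid z)=\sum_{a\le b}N_{ab}\D\bigl(\bar A(z)_{ab}\|\theta_{ab}\bigr),\qquad
\D(s\|t)\ge t\,\phi(s/t)\ge t\,\eta(s/t).
\end{equation}
Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. We write $\Pr(A)$ for the marginal probability of the observed graph, and set $0\log0=0$ and $0^0=1$.

\section{Main results}\label{sec:main}

Our main result is that the rows of the fitted matrix have a deterministic limiting shape, which depends only on
\[
r=\frac{2k\log k}{d}.
\]
A sparse Erd\H{o}s--R\'enyi graph with $d\to\infty$ has chromatic number $\chi\sim d/(2\log d)$ \citep{luczak91}. Hence $r\sim k/\chi$ whenever $r$ stays bounded away from zero and infinity.

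To describe the shape, let $x(r)\in(0,1]$ solve $\phi(x)=r-\lfloor r\rfloor$, and define
\[
F^*(r)=\bigl(\underbrace{0,\dots,0}_{\lfloor r\rfloor},\,x(r),\,1,\dots,1\bigr)\in\mathbb R^k,\qquad
\Phi(r)=\lfloor r\rfloor+\eta\{x(r)\},\qquad \gamma(r)=\frac{2\Phi(r)}{r}-1 .
\]
For $r\ge5/6$ we have $1/2<\gamma(r)\le1$. The value $1$ is taken at the integers and approached as $r\to\infty$. The two theorems of this section are proved in Appendix~\ref{app:main}.

\begin{theorem}[Shape of an overfitted blockmodel]\label{thm:shape}
Assume in the model of Section~\ref{sec:model} that:
\begin{enumerate}
\item\label{c1} The graphon is constant: $f\equiv1$;
\item\label{c2} The number of classes satisfies $k\to\infty$ and $k\le n^{1/6}$, and the mean degree satisfies $d=\Omega(\log^3k)$;
\item\label{c3} The ratio $r$ satisfies $\liminf r\ge5/6$.
\end{enumerate}
Let $F_{a(1)}\le\dots\le F_{a(k)}$ be the ordered entries of row $a$ of $F=\rho^{-1}\bar A(\hat z)$. Then
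\begin{equation}\label{eq:shape}
\frac1{kr}\sum_{a=1}^k\sum_{b=1}^k\Bigl(\sqrt{F_{a(b)}}-\sqrt{F^*_b(r)}\Bigr)^2=o_P(1),
\end{equation}
and the maximized log-likelihood ratio satisfies
\begin{equation}\label{eq:value}
L(A;\hat z)-\log\Pr(A)=n\log k-n\,k^{-\gamma(r)+o_P(1)} .
\end{equation}
\end{theorem}

If $F^*(r)$ were replaced by the true row $(1,\dots,1)$, the left-hand side of~\eqref{eq:shape} would be asymptotic to $\Phi(r)/r>3/4$. The theorem therefore locates all but a vanishing share of the Hellinger error of the fit. There are three regimes:
\begin{enumerate}
\item \emph{Just below the chromatic number.} For $5/6\le r<1$, almost every row has a single depleted block, of relative height $x(r)$.
\item \emph{Bounded multiples of the chromatic number.} Holes are completed one at a time as $k$ increases. At $r=5/2$, almost every row has two blocks of relative height $o(1)$ and one of relative height about $0.187$, and all its other heights tend to $1$.
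\item \emph{Far above the chromatic number.} If $r\to\infty$, a fraction $\{2+o_P(1)\}\log k/d$ of the blocks are nearly empty, and the others contribute negligibly to the error.
\end{enumerate}

The holes persist when the network has structure of its own. In that case the estimator finds the structure and then spends its surplus classes in the same way.

\begin{theorem}[Holes in the presence of communities]\label{thm:sbm}
Assume that:
\begin{enumerate}
\item The graphon is that of a fixed blockmodel, with $K$ types of positive proportions $\pi_1,\dots,\pi_K$ and a connectivity matrix $B$ with positive entries and distinct rows;
\item The network is ultra-sparse relative to the fit: $\log^3n\le d\le k^{o(1)}$ and $k\le n^{1/6}$.
\end{enumerate}
Let $\mathcal H$ be the set of pairs $i<j$ with $\hat p_{ij}<\frac12\rho\min f$. Then
\[
\sum_{\mathcal H}p_{ij}=\{1+o_P(1)\}\,n\log k,\qquad
\sum_{\mathcal H}\hat p_{ij}+\sum_{\mathcal H^c}\bigl(\sqrt{\hat p_{ij}}-\sqrt{p_{ij}}\bigr)^2=o_P(n\log k).
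\]
\end{theorem}

Thus the fitted blocks that make up $\mathcal H$ ought to contain about $n\log k$ edges, and they contain a vanishing fraction of that number.

\section{From profile likelihood to Poisson decoding}\label{sec:decode}

To explain these results, we start from a counting bound of the kind used by \citet{choi12} and \citet{cerqueira26}. Let $Q$ be the law of $A$, and let $\mathcal Z$ be a fixed family of assignments into $\cO(k)$ classes. The matrix $\bar A(z)$ takes $\exp\{\cO(k^2\log n)\}$ possible values $\theta$, and each ratio $P_\theta(A\mid z)/Q(A)$ has mean at most one. By Markov's inequality, with high probability,
\begin{equation}\label{eq:count}
\max_{z\in\mathcal Z}L(A;z)-\log Q(A)\le\log|\mathcal Z|+\cO(k^2\log n).
\end{equation}

This bound treats all fitted matrices alike. It is wasteful when the rows of $\theta$ are hard to tell apart, since many assignments then explain the same graph. To measure the waste, let $\lambda$ be a nonnegative matrix with rows $\lambda_1,\dots,\lambda_k$, and let $P_a$ be the law of independent Poisson counts with mean vector $\lambda_a$. The least probability of error in recovering a uniformly chosen $a$ from these counts is
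\[
\err(\lambda)=1-\frac1k\sum_y\max_aP_a(y).
\]
For $\lambda=h\theta$, this is essentially the problem of classifying one node when all the other labels are known.

\begin{theorem}[Controlling the likelihood by the decoding error]\label{thm:upper}
Let $A$ be a random graph on $n$ nodes with an arbitrary law $Q$. Assume that $k\le n^{1/6}$, and that with high probability all degrees are at most $\Delta=\cO(k\log n)$. Then with high probability, for all $z\in\Z$,
\[
L(A;z)-\log Q(A)\le n\log k-\frac n2\err\{h\bar A(z)\}+\cO(k^3\log^2n).
\]
\end{theorem}

The remainder is $o(n/k^2)$. The proof counts only locally optimal assignments, a device from the study of random satisfiability and colouring \citep{kirousis98,coja13}.

We next bound the decoding error from below. Let $\psi(x)=\eta(x)-\phi(\sqrt x)$. By Lemma~\ref{lem:scalar}, $0\le\psi\le\phi/4$.

\begin{theorem}[Controlling the decoding error]\label{thm:decode}
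Fix $\gamma>0$. For a positive reference vector $\lambda_0$, put
\[
H_a=\sum_b\lambda_{0b}\,\eta(\lambda_{ab}/\lambda_{0b}),\qquad V_a=\sum_b\lambda_{0b}\,\psi(\lambda_{ab}/\lambda_{0b}).
\]
If at least $k/\log k$ rows satisfy $\max(H_a-\log k,\,V_a)\le\gamma\log k$, then $\err(\lambda)\ge k^{-\gamma-o(1)}$ as $k\to\infty$, uniformly in $\lambda$ and $\lambda_0$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. The second adapts the straight-line argument of \citet{sgb67}, which \citet{wyner88} applied to the Poisson channel under peak and average power constraints.

We can now see why holes are preferred. By~\eqref{eq:basic} and~\eqref{eq:count}, an average row of $F$ has deviance $\sum_b\phi(F_{ab})$ at most about $r$. By the two theorems, the likelihood comes close to the counting bound only if the rows also have large Hellinger norm $\sum_b\eta(F_{ab})$. The ratio $\eta(x)/\phi(x)$ is below $1/2$ for a dense block, tends to $1/2$ for a small fluctuation, and equals $1$ only at $x=0$. Empty blocks are thus the most efficient use of the available deviance, and $F^*(r)$ is the extremal row.

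\section{Existence of blockmodels with holes}\label{sec:exist}

It remains to show that a random graph admits a fit as good as the extremal row allows. The following result is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Attaining the optimal exponent]\label{thm:lower}
Assume the conditions of Theorem~\ref{thm:shape}. For every $\delta>0$, with high probability,
\[
L(A;\hat z)-\log\Pr(A)\ge n\log k-n\,k^{-\gamma(r)+\delta}.
\]
\end{theorem}

The closest earlier result concerns $r=1$ with the holes on the diagonal, where the fit is a proper colouring. There \citet{achlioptas05} used the second moment method and an entropy inequality for doubly stochastic matrices, with $k$ fixed. We follow their plan, but must allow a growing number of holes in each row, one of them partial. We place the holes so that distinct rows share few of them, and prove a corresponding inequality in Lemma~\ref{lem:entropy}. As in \citet{frieze90}, concentration of measure then turns a weak second moment bound into a statement that holds with high probability.

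\section{Rates of convergence}\label{sec:rates}

For $k\le n^{1/6}$, the usual rate for a $k$-class fit is $\log k/d=r/(2k)$ \citep{klopp17,gaucher21}. Our results show exactly when unconstrained maximum likelihood attains it in Kullback--Leibler risk.

\begin{corollary}[A threshold at the chromatic number]\label{cor:risk}
Assume conditions~\ref{c1} and~\ref{c2} of Theorem~\ref{thm:shape}, and let $\rho\le1/2$.
\begin{enumerate}
\item If $\limsup r<1$, then $R=\cO_P(\log k/d)$.
\item If $r\to r_\infty\in[5/6,1)$, then $kR\to x(r_\infty)-1-\log x(r_\infty)$ in probability.
\item If $\liminf r\ge1$, then $R\big/(\log k/d)\to\infty$ in probability.
\item If $r\to r_\infty\in[5/6,\infty)$, then $k\iint(\hat f-f)^2\to\lfloor r_\infty\rfloor+\{1-x(r_\infty)\}^2$ in probability.
\end{enumerate}
The conclusion of part~3 also holds under the conditions of Theorem~\ref{thm:sbm}.
\end{corollary}

The limit in part~2 diverges as $r_\infty\uparrow1$. At integer $r_\infty$, the mean-squared error in part~4 is asymptotic to $2\log k/d$. This is half of what the chi-squared approximation $\phi(x)\approx(x-1)^2/2$ would predict from~\eqref{eq:value}.

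Part~3 shows that some protection against small fitted probabilities, such as the lower constraint of \citet{gaucher21}, is necessary for this loss. It also corrects a step in \citet{wolfe13}. Their Lemma~B.2 bounds the number of saturated blocks for a fixed assignment, and is then applied to assignments that depend on the data. Together with their equation~(5.1), it would give $R=\cO_P(\log k/d)$ for $f\equiv1$, $d=\log^4n$ and $k=n^{1/6}$. Those two statements therefore cannot both hold at $\hat z$. Our results do not contradict their conclusion of mean-square consistency.

\section{Conclusion}

An overfitted maximum likelihood blockmodel for a sparse network produces pairs of large classes with almost no edges between them. Such gaps look like strong evidence of structure, yet they appear in pure noise once the number of classes reaches the chromatic number. A large expected edge count in each block does not prevent them.

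Our results have several limits. We show that the holes have vanishing relative density, but do not decide whether any is exactly empty, or how fast the ratio in part~3 of Corollary~\ref{cor:risk} diverges. The constants $5/6$ and $1/6$ come from the proofs, and we have treated only equal class sizes. Finally, although Theorems~\ref{thm:upper} and~\ref{thm:decode} make no assumption on the form of the graphon, we have no counterpart of Theorem~\ref{thm:lower} for smooth nonconstant $f$.

\appendix

\section{Proofs of the main results and their lemmas}\label{app:main}

In the appendices we write $\ell=\log k$, so that $h\rho=2\ell/r$. Under the conditions of Theorem~\ref{thm:shape}, we may pass to subsequences and assume that $r\to r_\infty\in[5/6,\infty]$. We then put $\tau=\lim\Phi(r)/r$ and $\gamma=2\tau-1$. By Lemma~\ref{lem:scalar}, $3/4<\tau\le1$. An $o_P(1)$ term is bounded with high probability by a deterministic $o(1)$ sequence, and on such events we argue deterministically.

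\subsection{Proof of Theorem~\ref{thm:shape}}

\begin{proof}
Put $\phi_a=r^{-1}\sum_b\phi(F_{ab})$ and $\eta_a=r^{-1}\sum_b\eta(F_{ab})$. From~\eqref{eq:basic} and~\eqref{eq:count}, and from Theorems~\ref{thm:upper} and~\ref{thm:lower}, we have with high probability
\begin{equation}\label{eq:two}
\frac1k\sum_a\phi_a\le1+o(1),\qquad \err\{h\bar A(\hat z)\}\le k^{-\gamma+o(1)} .
\end{equation}

Apply Theorem~\ref{thm:decode} with $\lambda=h\bar A(\hat z)$ and $\lambda_{0b}=h\rho$. Then $H_a=2\ell\eta_a$ and $V_a\le\ell\phi_a/2$. Since $\gamma>1/2$, the second bound in~\eqref{eq:two} shows that for each small fixed $\delta>0$,
\begin{equation}\label{eq:few}
\#\{a:\phi_a\le1+\delta,\ \eta_a\le\tau-\delta\}=o(k).
\end{equation}

By Lemma~\ref{lem:row}, $\eta_a\le\Phi(r\phi_a)/r$. Hence $\phi_a\le1-\delta$ eventually forces $\eta_a\le\tau-\delta'$ for some fixed $\delta'>0$, and by~\eqref{eq:few} this occurs in only $o(k)$ rows. The first bound in~\eqref{eq:two} now gives $\sum_a|\phi_a-1|=o(k)$. Using~\eqref{eq:few} again, all but $o(k)$ rows satisfy
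\begin{equation}\label{eq:typical}
\phi_a=1+o(1),\qquad \eta_a=\tau+o(1).
\end{equation}

By Lemma~\ref{lem:row}, each such row contributes $o(r)$ to the double sum in~\eqref{eq:shape}, uniformly. Any other row contributes at most $2r(\phi_a+1)$, for a total of $o(kr)$. This proves~\eqref{eq:shape}.

Finally, \eqref{eq:typical} and Theorem~\ref{thm:decode} give $\err\{h\bar A(\hat z)\}\ge k^{-\gamma-o(1)}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} then yield~\eqref{eq:value}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sbm}}

\begin{proof}
Let $\sigma_i$ be the type of node $i$, and let $n_s$ be the number of nodes of type $s$.

We first construct a good fit. Choose $k_sh$ nodes of each type $s$, where $k_s=\lfloor n_s/h\rfloor$. Given $\sigma$, they span an Erd\H{o}s--R\'enyi graph. Theorem~\ref{thm:lower} applies to it with $k_s$ classes, because $k_s^5\le h$, and its ratio $r$ tends to infinity. Use the resulting fit within each type, and the true probabilities between types. Fewer than $Kh$ nodes remain. Group them arbitrarily and give their blocks the parameter $\rho$, at a cost of $\cO_P(hd)=nk^{-1+o(1)}$. Since $\sum_sn_s\log(n_s/n)\ge\sum_sn_s\log\pi_s=\log\Pr(\sigma)$, we obtain with high probability
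\begin{equation}\label{eq:sbmlow}
L(A;\hat z)\ge\log\Pr(A\mid\sigma)+\log\Pr(\sigma)+n\ell-nk^{-1+o(1)} .
\end{equation}

Next, \citet{abbe15} show that when the edge probabilities are $CB_{st}\log n/n$, with $C$ a sufficiently large constant, some estimator recovers $\sigma$ up to relabelling with high probability. By deleting edges at random, the same is true here. The probability that this estimator succeeds while $\Pr(\sigma\mid A)<1/n$ is at most $K!/n$. So $\Pr(A)\le n\Pr(A,\sigma)$ with high probability. Comparing~\eqref{eq:sbmlow} with Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:sbmerr}
\err\{h\bar A(\hat z)\}\le k^{-1+o(1)} .
\end{equation}

Let $p^+_{ij}$ be the block averages for the common refinement $z^+$ of $\hat z$ and $\sigma$. Apply~\eqref{eq:count} conditionally on $\sigma$ to the at most $k^n$ possible refinements. With~\eqref{eq:basic} and~\eqref{eq:sbmlow}, this gives
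\begin{equation}\label{eq:refine}
\sum_{i<j}\D(p^+_{ij}\|p_{ij})\le n\ell+o(n),\qquad
\sum_{i<j}\D(p^+_{ij}\|\hat p_{ij})=L(A;z^+)-L(A;\hat z)=\cO(n).
\end{equation}
For each node $i$, define
\[
\phi_i=\sum_{j\ne i}p_{ij}\,\phi(p^+_{ij}/p_{ij}),\qquad
\eta_i=\sum_{j\ne i}p_{ij}\,\eta(p^+_{ij}/p_{ij}),\qquad
e_i=\sum_{j\ne i}\Bigl(\sqrt{p^+_{ij}}-\sqrt{\hat p_{ij}}\Bigr)^2 .
\]
By~\eqref{eq:refine}, the average of $\phi_i$ is at most $2\ell+o(1)$, and $e_i\le\sqrt\ell$ for all but $o(n)$ nodes.

Suppose that $\delta n$ nodes have both $\phi_i\le3\ell$ and $\eta_i\le(2-\delta)\ell$, for some fixed $\delta>0$. Then for some type $s$, at least $\delta k/(2K)$ fitted classes contain such a node of type $s$ with $e_i\le\sqrt\ell$. Apply Theorem~\ref{thm:decode} with columns indexed by nodes, taking $\lambda_{aj}=\bar A(\hat z)_{a\hat z_j}$ and $\lambda_{0j}=\rho B_{s\sigma_j}$. The totals over classes are sufficient statistics, so $\err(\lambda)=\err\{h\bar A(\hat z)\}$. For the classes in question, Lemmas~\ref{lem:scalar} and~\ref{lem:stable} give
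\[
H_a\le\{2-\delta+o(1)\}\ell,\qquad V_a\le\{3/4+o(1)\}\ell,
\]
the column $j=i$ contributing only $\cO(1)$. This contradicts~\eqref{eq:sbmerr}.

Hence all but $o(n)$ nodes have either $\phi_i>3\ell$ or $\phi_i\ge\eta_i\ge\{2-o(1)\}\ell$. The bound on the average of $\phi_i$ confines the first alternative to $o(n)$ nodes. It follows that $\sum_i\phi_i$ and $\sum_i\eta_i$ are both $\{2+o(1)\}n\ell$. By part~2 of Lemma~\ref{lem:scalar}, the array $q=p^+$ therefore satisfies
\[
\sum_{i<j}\bigl(\sqrt{q_{ij}}-\sqrt{p_{ij}}\bigr)^2=\{1+o(1)\}n\ell,\qquad
\sum_{i<j}\min\bigl\{q_{ij},(\sqrt{q_{ij}}-\sqrt{p_{ij}})^2\bigr\}=o(n\ell).
\]
By~\eqref{eq:refine} and the triangle inequality, so does $q=\hat p$. For this choice, the minimum is comparable to its first argument on $\mathcal H$ and to its second on $\mathcal H^c$. This proves the second assertion of the theorem. The first then follows from the left-hand relation and the triangle inequality.
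\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}

\begin{proof}
The edge density $\bar A$ of $N$ fixed pairs satisfies $\Pr\{N\D(\bar A\|\rho)\ge s\}\le2e^{-s}$, and there are at most $(ek)^h$ sets of $h$ nodes. Take $s=2h(\ell+2)$ for pairs of disjoint sets and $s=h(\ell+2)$ for single sets. A union bound gives, with high probability,
\begin{equation}\label{eq:sup}
\max_{a,b}\phi(F_{ab})\le\{1+o(1)\}\,r .
\end{equation}

If $\limsup r<1$, this confines all $F_{ab}$ to a compact subset of $(0,\infty)$. Along subsequences either $\rho\to0$, or else $r\to0$ and $F_{ab}\to1$ uniformly, so $\hat p_{ij}$ also stays away from $1$. Thus $\D(\rho\|\hat p_{ij})=\cO\{\D(\hat p_{ij}\|\rho)\}$, and part~1 follows from~\eqref{eq:basic} and~\eqref{eq:count}.

For parts~2 and~4, combine~\eqref{eq:shape} with Lemma~\ref{lem:stable}, applied to $x-1-\log x$ and to $(x-1)^2$. By~\eqref{eq:sup}, each function is needed only on a compact interval where it is finite, and may be modified elsewhere. It remains to note that $\rho\to0$, that $\hat\rho/\rho=1+\cO_P(n^{-1/2})$, and that
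\[
\D(\rho\|\rho x)=\rho(x-1-\log x)+\cO\{\rho^2(x-1)^2\}.
\]

For part~3, either~\eqref{eq:shape} or Theorem~\ref{thm:sbm} supplies a set of pairs on which $\sum p_{ij}=\Omega(n\ell)$ and $\sum\hat p_{ij}=o(n\ell)$. By~\eqref{eq:basic} and the log-sum inequality, its contribution to $\sum\D(p_{ij}\|\hat p_{ij})$ is at least
\[
\Bigl(\sum p_{ij}\Bigr)\Bigl\{\log\Bigl(\sum p_{ij}\Big/\sum\hat p_{ij}\Bigr)-1\Bigr\}=\omega(n\ell).\qedhere
\]
\end{proof}

\subsection{Auxiliary lemmas for the main results}

\begin{lemma}\label{lem:scalar}
The following inequalities hold.
\begin{enumerate}
\item For $x\ge0$, $0\le\psi(x)\le\phi(x)/4$.
\item For $x\ge0$, $\min\{x,\eta(x)\}\le2\{\phi(x)-\eta(x)\}$.
\item For $0\le x\le1$, $\phi(x)-\eta(x)\le0.206$ and $(1-x)^2-\phi(x)\le0.166$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, take $x=y^2$ with $y>0$. Then $\psi(x)=y(y-1-\log y)\ge0$. Moreover
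\[
\frac{\phi(x)-4\psi(x)}{2y(y+2)}=\log y-\frac{(5y+1)(y-1)}{2y(y+2)} .
\]
The right-hand side vanishes at $y=1$ and has derivative $(y-1)^3/\{y^2(y+2)^2\}$. This proves part~1.

For part~2, we have $\phi(x)-\eta(x)=2y\phi(y)$. Since $\phi''(y)=1/y$,
\begin{equation}\label{eq:quad}
\phi(y)\ge\frac{(y-1)^2}{2\max(1,y)} .
\end{equation}
So $\phi(x)-\eta(x)\ge\min(1,y)(y-1)^2$. This is at least $\eta(x)/2$ if $y\ge1/2$, and at least $x/2$ otherwise.

Both differences in part~3 vanish at $0$ and $1$. At an interior stationary point of the first, $1-y+2y\log y=0$ and the difference equals $y(1-y)$. The left-hand side of this equation is strictly convex, zero at $1$ and negative at $0.29$, so $y<0.29$. At an interior stationary point of the second, $2x-2-\log x=0$ and the difference equals $x(1-x)$. The same reasoning gives $x<0.21$.
\end{proof}

\begin{lemma}\label{lem:row}
The function $\Phi$ is continuous and strictly increasing, and every nonnegative vector $(F_b)$ satisfies $\sum_b\eta(F_b)\le\Phi\{\sum_b\phi(F_b)\}$. If $r\to r_\infty\in(0,\infty]$ with $r=o(k)$, and a sequence of such vectors of length $k$ satisfies
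\[
\sum_b\phi(F_b)\le\{1+o(1)\}r,\qquad \sum_b\eta(F_b)\ge\{1-o(1)\}\Phi(r),
\]
then $\sum_b\{F_{(b)}^{1/2}-F^*_b(r)^{1/2}\}^2=o(r)$.
\end{lemma}

\begin{proof}
With $u=-\frac12\log x$, we have $\eta'(x)/\phi'(x)=(e^u-1)/(2u)$. This increases strictly in $u$ and tends to $1/2$ as $u\to0$. Hence $\eta\le\phi/2$ on $[1,\infty)$. On $[0,1]$ we may write $\eta=\phi/2+G(\phi)$, where $G\colon[0,1]\to[0,1/2]$ is continuous, increasing and strictly convex, with $G(1)=1/2$ and $G(v)=o(v)$ as $v\to0$. Thus
\[
\Phi(v)=v/2+\lfloor v\rfloor G(1)+G(v-\lfloor v\rfloor),
\]
which is continuous and strictly increasing.

Let $v_1\ge v_2\ge\cdots$ list the values $\phi(F_b)$ for which $F_b<1$, followed by zeros. Then $\sum_b\eta(F_b)\le\frac12\sum_b\phi(F_b)+\sum_jG(v_j)$. By strict convexity, among nonincreasing sequences in $[0,1]$ with sum at most $v$, the last sum is maximized only by $(1,\dots,1,v-\lfloor v\rfloor,0,\dots)$. This proves the inequality.

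Suppose $r_\infty<\infty$, and pass to a subsequence along which every $v_j$ converges. Since $v_j=\cO(1/j)$ and $G(v)=o(v)$, the tails of $\sum_jG(v_j)$ are uniformly small. The limit sequence therefore attains the maximum for $v=r_\infty$, and so equals the maximizer. The $\lfloor r_\infty\rfloor+1$ smallest entries then converge to those of $F^*(r_\infty)$, and the remaining entries have $\sum\eta\le\sum\phi\to0$. The claim follows because $F^*(r)$ is continuous in $r$.

If $r_\infty=\infty$, then $\sum_b\{\phi(F_b)-\eta(F_b)\}=o(r)$. By Lemma~\ref{lem:scalar}, $(F_b^{1/2})$ is within squared distance $o(r)$ of a vector of zeros and ones. That vector has $\{1+o(1)\}r$ zeros, since $\sum_b\eta(F_b)\sim r$. Sorting two vectors does not increase their distance, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\zeta(x)=\eta(x)w(\sqrt x)$, where $w$ is continuous on $[0,\infty)$ and has a finite limit at infinity. For every $\epsilon>0$ there is a constant $C$ such that
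\[
|\zeta(x)-\zeta(x')|\le\epsilon\,\eta(x')+C\bigl(\sqrt x-\sqrt{x'}\bigr)^2,\qquad x,x'\ge0 .
\]
In particular, this holds for $\zeta=\eta$ and $\zeta=\psi$.
\end{lemma}

\begin{proof}
With $y=\sqrt x$ and $y'=\sqrt{x'}$, the difference equals
\[
\{2(y'-1)(y-y')+(y-y')^2\}\,w(y)+(y'-1)^2\{w(y)-w(y')\}.
\]
Young's inequality handles the first term, as $w$ is bounded. For the second, if $|w(y)-w(y')|>\epsilon/2$, then $|y-y'|$ is bounded below and $\min(y,y')$ is bounded above. In that case $|y'-1|=\cO(|y-y'|)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:decode}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\mathcal G$ be the set of graphs with all degrees at most $\Delta$. Let $\mathcal T$ be the set of matrices $\bar A(z)$ with $A\in\mathcal G$ and $z\in\Z$. Each $\theta\in\mathcal T$ satisfies $\sum_b\theta_{ab}\le2\Delta/h<1$ for large $n$. We will show that, uniformly on $\mathcal T$,
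\begin{equation}\label{eq:Psi}
\Psi(\theta):=\sum_{A\in\mathcal G}\max_{z\in\Z}P_\theta(A\mid z)\le\exp\Bigl\{n\ell-\frac n2\err(h\theta)+\cO(k^3\log^2n)\Bigr\}.
\end{equation}
The theorem then follows from Markov's inequality, because
\[
\E\sum_{\theta\in\mathcal T}\frac{\I(A\in\mathcal G)\max_zP_\theta(A\mid z)}{\Psi(\theta)\,Q(A)}\le|\mathcal T|\le(h^2+1)^{k^2}.
\]

Fix $\theta$, and fix $A\in\mathcal G$ for which the maximum in~\eqref{eq:Psi} is positive. Among the maximizers, choose a $z$ with the largest value of $\sum_ii\,z_i$. Let $Y_i$ be the vector that counts the neighbours of $i$ in each class. For a count vector $y$ and classes $a<b$, define
\[
w_a(y)=\prod_c\Bigl(\frac{\theta_{ac}}{1-\theta_{ac}}\Bigr)^{y_c},\qquad
\key^{ab}_i(y)=\Bigl(\frac{w_b(y)}{w_a(y)},\,i\Bigr)\in[0,\infty]\times\{1,\dots,n\}.
\]
We set $0/0=0$ and order keys lexicographically.

Let $i$ and $j$ be nonadjacent, with $z_i=a<b=z_j$. Exchanging their labels preserves the class sizes. It multiplies the likelihood by $w_b(Y_i)w_a(Y_j)/\{w_a(Y_i)w_b(Y_j)\}$, whose denominator is positive, and it adds $(i-j)(b-a)$ to the tie-breaking sum. Our choice of $z$ therefore forces $\key^{ab}_i(Y_i)<\key^{ab}_j(Y_j)$.

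Let $t_{ab}$ be the smallest value of $\key^{ab}_j(Y_j)$ over $j$ in class $b$. Let $X$ be the set of all neighbours of the nodes that attain these minima, so that $|X|\le k^2\Delta$. Every $i\notin X$ then has $Y_i\in\mathcal R_{i,z_i}$, where
\[
\mathcal R_{ia}=\bigl\{y:\key^{ab}_i(y)<t_{ab}\text{ for all }b>a,\quad \key^{ba}_i(y)\ge t_{ba}\text{ for all }b<a\bigr\}.
\]
For each $i$, the sets $\mathcal R_{i1},\dots,\mathcal R_{ik}$ are disjoint. A threshold is determined by a node and a count vector, so the number of possible pairs $(t,X)$ is at most
\[
\{n(h+1)^k\}^{k^2}(n+1)^{k^2\Delta}=\exp\{\cO(k^3\log^2n)\}.
\]

Now fix $(t,X)$. Under $P_\theta(\cdot\mid z)$ with $z_i=a$, the vector $Y_i$ has independent binomial coordinates, and its law $\tilde P_a$ does not otherwise depend on $z$. The usual Poisson coupling puts $\tilde P_a$ within total variation distance $\theta_{aa}+h\sum_b\theta_{ab}^2=\cO(\Delta^2/h)$ of the Poisson law with mean $h\theta_{a\cdot}$. By disjointness,
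\[
\sum_a\tilde P_a(\mathcal R_{ia})\le k\{1-\err(h\theta)+\cO(\Delta^2/h)\}.
\]

We use the following case of the inequality of \citet{finner92}. If events are functions of independent variables, and each variable affects at most two of the events, then the probability of their intersection is at most the product of the square roots of their probabilities. Each edge affects only two of the vectors $Y_i$. With the Cauchy--Schwarz inequality, this gives
\begin{align*}
\sum_{z\in\Z}P_\theta\bigl(Y_i\in\mathcal R_{i,z_i}\text{ for all }i\notin X\bigm|z\bigr)
&\le k^{|X|}\prod_{i\notin X}\sum_a\tilde P_a(\mathcal R_{ia})^{1/2}\\
&\le k^n\{1-\err(h\theta)+\cO(\Delta^2/h)\}^{(n-|X|)/2}.
\end{align*}
Since $n\Delta^2/h=\cO(k^3\log^2n)$, summing over $(t,X)$ proves~\eqref{eq:Psi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decode}}

\begin{proof}
Fix $\delta\in(0,1/2)$. Implied constants may depend on $\gamma$ and $\delta$. We work with the identity
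\begin{equation}\label{eq:summax}
k\err(\lambda)=\sum_y\Bigl\{\sum_aP_a(y)-\max_aP_a(y)\Bigr\},
\end{equation}
whose summand is nondecreasing in each $P_a(y)$.

\emph{Truncation.} Choose $C\ge1$ so that $\eta'\ge1-\delta$ and $\psi'\ge1-\delta$ on $[C^2,\infty)$. Put $s_{ab}=\min\{(\lambda_{ab}/\lambda_{0b})^{1/2},C\}$ and
\[
c_a=\sum_b(\lambda_{ab}-\lambda_{0b}s_{ab}^2),\qquad U_a=\sum_b\lambda_{0b}\,\phi(s_{ab}),\qquad \tilde V_a=\sum_b\lambda_{0b}\,\psi(s_{ab}^2).
\]
Then $U_a+\tilde V_a+(1-\delta)c_a\le H_a$ and $\tilde V_a+(1-\delta)c_a\le V_a$. For the rows in the hypothesis, all three quantities lie in $[0,2(1+\gamma)\ell]$. So there is a set $\mathcal S$ of $\Omega(k/\ell^4)$ such rows on which they differ by at most $1$ from their values $c,U,V$ at one member of $\mathcal S$. These values satisfy
\begin{equation}\label{eq:cUV}
c+\max(U+V-\ell,\,V)\le\{\gamma+2\delta(1+\gamma)\}\ell .
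\end{equation}
Pointwise, $P_a$ is at least $e^{-c_a}$ times the Poisson law with mean vector $\lambda_0s_a^2$, products of vectors being taken coordinatewise. At the cost of a factor $e^{-c-1}$, we may thus use these laws in~\eqref{eq:summax} and keep only the rows in $\mathcal S$.

Let $t=\min\{1,(1-\delta)\ell/U\}$. Split the counts into independent parts with laws $P_a'$ and $P_a''$, of means $t\lambda_0s_a^2$ and $(1-t)\lambda_0s_a^2$. This leaves~\eqref{eq:summax} unchanged, since the totals are sufficient.

\emph{The first part leaves many candidates.} Let $P_0'$ and $\Pi_a$ be the Poisson laws with means $t\lambda_0$ and $t\lambda_0s_a$. Under $\Pi_a$, the variables $\log(\Pi_a/P_0')$ and $\log(\Pi_a/P_a')$ have means $tU_a$ and $t\tilde V_a$. Both have variance $t\sum_b\lambda_{0b}s_{ab}\log^2s_{ab}$, which is $\cO(\ell)$ because $s\log^2s\le(s-1)^2$. By Chebyshev's inequality, both are within $\cO(\sqrt\ell)$ of their means on a set $\mathcal Y_a$ with $\Pi_a(\mathcal Y_a)\ge1/2$. Therefore
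\[
P_0'(\mathcal Y_a)\ge e^{-tU-\cO(\sqrt\ell)},\qquad P_a'\ge e^{t(U-V)-\cO(\sqrt\ell)}P_0'\quad\text{on }\mathcal Y_a .
\]
Under $P_0'$, the list $\mathcal L(y')=\{a\in\mathcal S:y'\in\mathcal Y_a\}$ has expected size at least $ke^{-tU-\cO(\sqrt\ell)}$. This tends to infinity, as $tU\le(1-\delta)\ell$.

\emph{The second part confuses pairs of candidates.} Put $u_a=s_a-1$ and $v_a=s_a\log s_a$. In the inner product with weights $\lambda_{0b}$, both have squared norm $\cO(\ell)$. Let $\Pi_{aa'}$ be the Poisson law with mean $(1-t)\lambda_0s_as_{a'}$. Direct expansion shows that the mean of $\log(\Pi_{aa'}/P_a'')$ under $\Pi_{aa'}$ is
\[
(1-t)\bigl\{\tilde V_a+U_{a'}+\langle u_a,v_{a'}\rangle-\langle u_{a'},v_a\rangle-\langle u_a,u_{a'}\rangle\bigr\}.
\]
Its variance is $(1-t)\sum_b\lambda_{0b}s_{ab}s_{a'b}\log^2(s_{a'b}/s_{ab})=\cO(\ell)$.

Call a pair $a\ne a'$ good if $|\langle u_a,v_{a'}\rangle-\langle u_{a'},v_a\rangle|<\delta\ell$ and $\langle u_a,u_{a'}\rangle>-\delta\ell$. For a good pair, applying Chebyshev's inequality in both orders gives
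\[
\sum_{y''}\min\{P_a''(y''),P_{a'}''(y'')\}\ge e^{-(1-t)(U+V)-2\delta\ell-\cO(\sqrt\ell)} .
\]
By Lemma~\ref{lem:pair}, every list $\mathcal L$ contains at least $(|\mathcal L|-m)/2$ disjoint good pairs, for a constant $m$.

The summand in~\eqref{eq:summax} is at least the sum, over any disjoint pairs, of the smaller probability in each pair. Using the good pairs in $\mathcal L(y')$, and summing over $y''$ and then $y'$, we obtain
\[
-\log\err(\lambda)\le c+U+V-tU+2\delta\ell+\cO(\sqrt\ell).
\]
Here $U+V-tU=\max\{V,\,U+V-(1-\delta)\ell\}$. The result follows from~\eqref{eq:cUV}, as $\delta$ is arbitrary.
\end{proof}

\subsection{An auxiliary lemma for Theorem~\ref{thm:decode}}

The following is a Hilbert space form of the symmetrization principle of \citet{komlos90}.

\begin{lemma}\label{lem:pair}
For all $C,\delta>0$ there is an integer $m$ with the following property. Among any $m$ pairs $(u_a,v_a)$ of vectors of norm at most $C$ in a real Hilbert space, some $a\ne a'$ satisfy $|\langle u_a,v_{a'}\rangle-\langle u_{a'},v_a\rangle|<\delta$ and $\langle u_a,u_{a'}\rangle>-\delta$.
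\end{lemma}

\begin{proof}
Otherwise, a diagonal limit of Gram matrices gives an infinite bounded sequence of pairs in which no two indices have the property. Along a subsequence, $u_a\to u$ and $v_a\to v$ weakly. Letting $a'\to\infty$ and then $a\to\infty$, the first expression tends to $0$ and the second to $\|u\|^2\ge0$. This is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and its lemma}\label{app:lower}

\subsection{The target blockmodel}

We may take $\delta<1/2$. Condition~\ref{c2} of Theorem~\ref{thm:shape} gives $r=\cO(k/\ell^2)$.

Choose at least $2r+1$ distinct integers $s_1,s_2,\dots$ in $[0,k/2)$ such that each nonzero difference $s_i-s_j$ occurs at most $\Lambda$ times, where
\[
\Lambda=1\quad\text{if }r\le\ell^3,\qquad \Lambda=\cO(\ell+r^2/k)\quad\text{if }r>\ell^3 .
\]
In the first case, greedy selection provides $\Omega(k^{1/3})$ such integers. In the second, include each integer independently with probability $8r/k$. The pairs with a given difference split into two families of disjoint pairs, so Chernoff's bound and a union bound give the claim.

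For $v\in[0,2r]$, define $g$ on the integers modulo $k$ by setting $g(s_j)=1$ for $j\le\lfloor v\rfloor$, $g(s_{\lfloor v\rfloor+1})=1-x(v)$, and $g=0$ elsewhere. Put
\[
\epsilon=\frac1k\sum_sg(s),\qquad \theta_{ab}=\frac{1-g(a+b)}{1-\epsilon},\qquad
J=\frac\ell r\sum_b\phi(\theta_{ab}),\qquad T=\frac\ell r\sum_b\eta(\theta_{ab}).
\]
In this appendix $\theta$ is a matrix of relative heights. It is symmetric, its rows are permutations of one another, and each row sums to $k$. Also $\epsilon=\cO(r/k)=\cO(\ell^{-2})$, and
\[
\sum_b\phi(\theta_{ab})=\sum_b\theta_{ab}\log\theta_{ab}=k\log\frac1{1-\epsilon}+\frac{x(v)\log x(v)}{1-\epsilon}=v+\cO(r^2/k).
\]
Since $J$ is continuous in $v$, we may choose $v=\{1+o(1)\}r$ so that
\begin{equation}\label{eq:J}
J=\ell-k^{-\gamma+\delta/2}.
\end{equation}

For a $k\times k$ doubly stochastic matrix $O$, let $M$ be the set of rows that contain an entry larger than $2/3$. Define
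\[
\alpha_{ab}=\begin{cases}\sqrt{\theta_{ab}}&a\in M,\\ \theta_{ab}&a\notin M,\end{cases}\qquad
\beta_{ab}=\alpha_{ab}-1,\qquad
W(O)=\frac\ell r\|O^\top\beta\|_F^2+|M|(J-T),
\]
and let $I(O)=\sum_{a,a'}O_{aa'}\log(kO_{aa'})$. Lemma~\ref{lem:entropy} below shows that $W(O)\le I(O)$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\mathcal A_z$ be the event that every block $(a,b)$ of $z$ contains exactly $m_{ab}=\lfloor N_{ab}\rho\theta_{ab}\rfloor$ edges. Write $\varepsilon_n=k^2\log^2n$, and note that $d^2=\cO(\varepsilon_n)$ and $h^2\rho/2=h\ell/r$.

\emph{First moment.} For $N\le n^2$, the function $m\mapsto N\D(m/N\|\rho)$ changes by $\cO(\log n)$ when $m$ moves by at most one. Also $\D(\rho\theta_{ab}\|\rho)=\rho\phi(\theta_{ab})+\cO(\rho^2)$. Hence
\begin{equation}\label{eq:first}
\sum_{a\le b}N_{ab}\D(m_{ab}/N_{ab}\|\rho)=nJ+\cO(\varepsilon_n).
\end{equation}
A $\operatorname{Binomial}(N,\rho)$ variable equals $m$ with probability at least $(N+1)^{-1}e^{-N\D(m/N\|\rho)}$. So $\Pr(\mathcal A_z)\ge e^{-nJ-\cO(\varepsilon_n)}$.

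\emph{Second moment.} For $z,z'\in\Z$, let $hO_{aa'}$ be the number of nodes with $z_i=a$ and $z_i'=a'$. Define $\alpha,\beta$ from $O$, and $\alpha',\beta'$ in the same way from $O^\top$. The entries of $O$ larger than $2/3$ lie in distinct rows and columns, so $|M|$ is the same for both matrices.

Put $\omega_{ij}=\alpha_{z_iz_j}\alpha'_{z'_jz'_i}$ and $\Xi=\prod_{i<j}(\omega_{ij}\omega_{ji})^{A_{ij}/2}$. By the arithmetic--geometric mean inequality,
\[
\log\E\Xi\le\frac\rho2\sum_{i\ne j}(\omega_{ij}-1)\le\frac{h\ell}r\Bigl\{\sum_{a,a',b,b'}O_{aa'}O_{bb'}\alpha_{ab}\alpha'_{b'a'}-k^2\Bigr\}+\cO(d).
\]
On $\mathcal A_z\cap\mathcal A_{z'}$, the value of $\Xi$ is determined by the counts $m_{ab}$. These have been rounded down, and all entries of $\alpha$ and $\alpha'$ are at most $2$. So on this event
\[
\log\Xi\ge\frac{h\ell}r\sum_{a,b}\theta_{ab}\log(\alpha_{ab}\alpha'_{ab})-\cO(\varepsilon_n).
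\]
The quantity $\theta\log(\theta/\alpha)-\theta+\alpha$ is zero when $\alpha=\theta$, and equals $\{\phi(\theta)-\eta(\theta)\}/2$ when $\alpha=\sqrt\theta$. Using this, the identity $\sum_{a,b}\theta_{ab}=k^2$ and Markov's inequality, we find
\begin{align*}
\log\Pr(\mathcal A_z\cap\mathcal A_{z'})+2nJ
&\le\frac{h\ell}r\sum_{a',b}(O^\top\beta)_{a'b}(O\beta')_{ba'}+h|M|(J-T)+\cO(\varepsilon_n)\\
&\le\frac h2\{W(O)+W(O^\top)\}+\cO(\varepsilon_n)\\
&\le hI(O)+\cO(\varepsilon_n),
\end{align*}
where the last step is Lemma~\ref{lem:entropy}.

Given $z$, at most $k^ne^{-hI(O)}$ assignments $z'$ have overlap $O$. There are at most $(h+1)^{k^2}$ overlaps, and $|\Z|\ge k^n(n+1)^{-k}$. Thus $Z=\sum_z\I(\mathcal A_z)$ satisfies
\begin{equation}\label{eq:PZ}
\Pr(Z>0)\ge(\E Z)^2/\E Z^2\ge e^{-\cO(\varepsilon_n)} .
\end{equation}

\emph{Concentration.} Let $Y=L(A;\hat z)-\log\Pr(A)$. By~\eqref{eq:basic} and~\eqref{eq:first}, $Z>0$ implies $Y\ge nJ-\cO(\varepsilon_n)$. Changing one edge changes $Y$ by at most $b_n=\cO(\log n)$. The edge exposure martingale therefore has increments at most $b_n$ in absolute value, with conditional variances at most $\rho b_n^2$. Bernstein's inequality for martingales \citep{freedman75} gives
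\[
\Pr(|Y-\E Y|\ge b_ns)\le2\exp\{-s^2/(nd+s)\}.
\]
For $s=k\sqrt{nd}\,\log^2n$, this is eventually smaller than the bound in~\eqref{eq:PZ}. Hence $Y\ge nJ-\cO(\varepsilon_n)-2b_ns$ with high probability. Finally, $\varepsilon_n$ and $b_ns=\cO(n^{1/2}k^{3/2}\log^4n)$ are both $o(n/k)$, since $k\le n^{1/6}$. The theorem follows from~\eqref{eq:J}.
\end{proof}

\subsection{The entropy inequality needed for Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:entropy}
For all sufficiently large $n$, every $k\times k$ doubly stochastic matrix $O$ satisfies $W(O)\le I(O)$.
\end{lemma}

\begin{proof}
Let $\Gamma=(\ell/r)\beta\beta^\top$. For a probability vector $q$, write $I(q)=\sum_aq_a\log(kq_a)=k^{-1}\sum_a\phi(kq_a)$ and $q(M)=\sum_{a\in M}q_a$. Summing over the columns $q$ of $O$, we have
\begin{equation}\label{eq:columns}
W(O)-I(O)=\sum_q\{q^\top\Gamma q-I(q)\}+|M|(J-T).
\end{equation}
Call a column concentrated if it has an entry larger than $2/3$, and diffuse otherwise. There are $|M|$ concentrated columns. All estimates below are uniform in $O$.

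\emph{The entries of $\Gamma$.} We have $\beta_{ab}=-\tilde g_{ab}+\cO(\epsilon)$, where $\tilde g_{ab}=g(a+b)$ for $a\notin M$, and $\tilde g_{ab}=1-\{1-g(a+b)\}^{1/2}\le g(a+b)$ for $a\in M$. Consequently
\[
\Gamma_{ab}=\frac\ell r\sum_c\tilde g_{ac}\tilde g_{bc}+\cO(1/\ell).
\]
Rows of $\tilde g$ in $M$ have squared norm $\Phi(v)$. By Lemma~\ref{lem:scalar}, every row has squared norm at most $\sum_sg(s)^2\le v+0.166$. The supports of two distinct rows share at most $\Lambda$ columns. When $\Lambda=1$, their inner product is at most the product of the values of $g$ at two distinct points, and hence at most $\frac12\sum_sg(s)^2$. If both rows are in $M$, it is likewise at most $\frac12\Phi(v)$.

Call $a\ne b$ linked if $r_\infty<\infty$ and the supports of their rows meet. Each index has $\cO(1)$ links. Fix a constant $\kappa$ with $1+0.166\cdot\frac65<\kappa<\frac65$. For large $n$, the preceding remarks give:
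\begin{itemize}
\item[(a)] $\Gamma_{aa}\le\kappa\ell$ for all $a$, and $\Gamma_{aa}=T=\{\tau+o(1)\}\ell$ for $a\in M$;
\item[(b)] $\Gamma_{ab}\le\kappa\ell/2$ for $a\ne b$, and $\Gamma_{ab}\le\{\tau/2+o(1)\}\ell$ if moreover $a,b\in M$;
\item[(c)] $\Gamma_{ab}=o(\ell)$ if $a\ne b$ are not linked, and $\Gamma_{ab}=\cO(1/\ell)$ for all $a\ne b$ if $r>\ell^3$.
\end{itemize}

\emph{Diffuse columns.} Let $\Theta=k/(r\ell^{3/2})$, which tends to infinity, and let $\mathcal B=\{a:kq_a>\Theta\}$. Write $\beta_a$ for the rows of $\beta$, and $\beta^0_a$ for those of the matrix $\beta^0=(\theta_{ab}-1)$. Since $\sum_a\beta_a^0=0$, we have $\sum_aq_a\beta_a=x_1+x_2+x_3$, where
\[
x_1=\sum_{a\in\mathcal B}q_a\beta_a,\qquad
x_2=\sum_a\Bigl\{q_a\I(a\notin\mathcal B)-\frac1k\Bigr\}\beta_a^0,\qquad
x_3=\sum_{a\in M\setminus\mathcal B}q_a(\beta_a-\beta_a^0).
\]
The absolute row and column sums of $\beta$ and $\beta^0$ are $\cO(r)$, and hence so are their operator norms. By~\eqref{eq:quad}, the squared coefficients in $x_2$ sum to at most $2\Theta I(q)/k$. Those in $x_3$ sum to at most $\Theta q(M)/k$. Therefore
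\[
\frac\ell r\bigl(\|x_2\|^2+\|x_3\|^2\bigr)=\cO(\ell^{-1/2})\{I(q)+q(M)\}.
\]

For $a\in\mathcal B$, properties (a) and (b) and the bound $q_a\le2/3$ give $\sum_{b\in\mathcal B}q_b\Gamma_{ab}\le\frac56\kappa\ell$. If $r\le\ell^3$ or $q_a\ge1/\ell$, then $\log(kq_a)\ge\{1-o(1)\}\ell$. In the remaining case, (a) and (c) bound the sum by $\cO(1)$, while $\log(kq_a)\ge\log\Theta\to\infty$. It follows that
\[
\frac\ell r\|x_1\|^2\le\Bigl\{\frac56\kappa+o(1)\Bigr\}\sum_{a\in\mathcal B}q_a\log(kq_a)\le\Bigl\{\frac56\kappa+o(1)\Bigr\}I(q),
\]
where the last step uses $\phi(y)\sim y\log y$ as $y\to\infty$. Since $\frac56\kappa<1$, there is a constant $c_0\in(0,1)$ such that $q^\top\Gamma q\le(1-c_0)I(q)+q(M)$ for large $n$.

By Jensen's inequality, $I(q)+q(M)\ge-\log\{1-(1-e^{-1})|M|/k\}\ge|M|/(2k)$. Hence every diffuse column satisfies
\begin{equation}\label{eq:diffuse}
q^\top\Gamma q-I(q)\le-\frac{c_0|M|}{2k}+2q(M).
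\end{equation}

\emph{Concentrated columns.} Suppose $q_a=1-t$ with $t<1/3$, so that $a\in M$. Then
\[
q^\top\Gamma q-T=-t(2-t)T+2(1-t)\sum_{b\ne a}q_b\Gamma_{ab}+\sum_{b,c\ne a}q_bq_c\Gamma_{bc}.
\]
Call $b\ne a$ heavy if $q_b\ge1/\ell$. In the last sum, pairs of heavy indices contribute at most $\kappa\ell t\sum_{b\text{ heavy}}q_b$. The other equal or linked pairs contribute $\cO(t)$, and all remaining pairs contribute $o(\ell)t$. Also $-I(q)\le-\ell+t+\sum_{b\ne a}q_b\log(1/q_b)$. Collecting terms and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:conc1}
q^\top\Gamma q-I(q)+\ell-T+2t\le\sum_{b\ne a}q_b\log\frac{e^{-c_b}}{q_b}\le t\log\frac wt,
\end{equation}
where $w=\sum_{b\ne a}e^{-c_b}$ and
\[
c_b=(2-t)\tau\ell-2(1-t)\Gamma_{ab}-\kappa t\ell\,\I(b\text{ heavy})-o(\ell).
\]

Recall that $\tau>3/4$ and $\kappa<6/5$. By (b), every $b$ has $c_b\ge\{\frac53\tau-\kappa-o(1)\}\ell\ge\ell/20$. By (c), $c_b\ge5\ell/4$ unless $b$ is heavy or linked to $a$, and there are at most $\ell+\cO(1)$ such exceptions. Hence $w\le k^{-1/30}$ for large $n$.

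If $t\ge w$, the right-hand side of~\eqref{eq:conc1} is nonpositive. If $t<w$, it is at most $w$, and we can sharpen the bound on $w$. Indeed, there are then no heavy indices, and $c_b=2\tau\ell-2\Gamma_{ab}-o(\ell)$. The indices not linked to $a$ contribute at most $k^{1-2\tau+o(1)}=k^{-\gamma+o(1)}$. By (b), the linked indices in $M$ contribute at most $k^{-\tau+o(1)}\le k^{-\gamma+o(1)}$. Let $\nu_a$ be the number of indices outside $M$ that are linked to $a$. In either case, we conclude that
\begin{equation}\label{eq:conc2}
q^\top\Gamma q-I(q)+J-T\le-(\ell-J)+k^{-\gamma+o(1)}+k^{-1/20}\nu_a-2t .
\end{equation}

\emph{Summation.} The rows of $O$ sum to one. So the total of $q(M)$ over diffuse columns is at most the total of $t$ over concentrated columns. Since each index has $\cO(1)$ links,
\[
\sum_{a\in M}\nu_a=\cO\{\min(|M|,k-|M|)\}=\cO\{|M|(k-|M|)/k\}.
\]
Substituting~\eqref{eq:diffuse} and~\eqref{eq:conc2} into~\eqref{eq:columns}, and using~\eqref{eq:J}, we arrive at
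\[
W(O)-I(O)\le-|M|\bigl\{k^{-\gamma+\delta/2}-k^{-\gamma+o(1)}\bigr\}-\Bigl\{\frac{c_0}2-\cO(k^{-1/20})\Bigr\}\frac{|M|(k-|M|)}k .
\]
The right-hand side is nonpositive for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe and Sandon(2015)]{abbe15}
Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{Proc. 56th IEEE Symp. Foundations of Computer Science} 670--688.

\bibitem[Achlioptas and Naor(2005)]{achlioptas05}
Achlioptas, D. and Naor, A. (2005). The two possible values of the chromatic number of a random graph. \emph{Ann. of Math.} \textbf{162} 1335--1351.

\bibitem[Cerqueira et~al.(2026)]{cerqueira26}
Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. Preprint arXiv:2612.10641.

\bibitem[Choi et~al.(2012)]{choi12}
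Choi, D. S., Wolfe, P. J. and Airoldi, E. M. (2012). Stochastic blockmodels with a growing number of classes. \emph{Biometrika} \textbf{99} 273--284.

\bibitem[Coja-Oghlan(2013)]{coja13}
Coja-Oghlan, A. (2013). Upper-bounding the $k$-colorability threshold by counting covers. \emph{Electron. J. Combin.} \textbf{20} (arXiv:1305.0177).

\bibitem[Finner(1992)]{finner92}
Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} \textbf{20} 1893--1901.

\bibitem[Freedman(1975)]{freedman75}
Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} \textbf{3} 100--118.

\bibitem[Frieze(1990)]{frieze90}
Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.} \textbf{81} 171--175.

\bibitem[Gao et~al.(2015)]{gao15}
Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} \textbf{43} 2624--2652.

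\bibitem[Gaucher and Klopp(2021)]{gaucher21}
Gaucher, S. and Klopp, O. (2021). Maximum likelihood estimation of sparse networks with missing observations. \emph{J. Statist. Plann. Inference} \textbf{215} 299--329.

\bibitem[Hu et~al.(2020)]{hu20}
Hu, J., Qin, H., Yan, T. and Zhao, Y. (2020). Corrected Bayesian information criterion for stochastic block models. \emph{J. Amer. Statist. Assoc.} \textbf{115} 1771--1783.

\bibitem[Kirousis et~al.(1998)]{kirousis98}
Kirousis, L. M., Kranakis, E., Krizanc, D. and Stamatiou, Y. C. (1998). Approximating the unsatisfiability threshold of random formulas. \emph{Random Structures Algorithms} \textbf{12} 253--269.

\bibitem[Klopp et~al.(2017)]{klopp17}
Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} \textbf{45} 316--354.

\bibitem[Koml\'os(1990)]{komlos90}
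Koml\'os, J. (1990). A strange pigeon-hole principle. \emph{Order} \textbf{7} 107--113.

\bibitem[{\L}uczak(1991)]{luczak91}
{\L}uczak, T. (1991). The chromatic number of random graphs. \emph{Combinatorica} \textbf{11} 45--54.

\bibitem[Olhede and Wolfe(2014)]{olhede14}
Olhede, S. C. and Wolfe, P. J. (2014). Network histograms and universality of blockmodel approximation. \emph{Proc. Natl. Acad. Sci. USA} \textbf{111} 14722--14727.

\bibitem[Shannon et~al.(1967)]{sgb67}
Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I and II. \emph{Inform. Control} \textbf{10} 65--103, 522--552.

\bibitem[Wang and Bickel(2017)]{wang17}
Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.} \textbf{45} 500--528.

\bibitem[Wolfe and Olhede(2013)]{wolfe13}
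Wolfe, P. J. and Olhede, S. C. (2013). Nonparametric graphon estimation. Preprint arXiv:1309.5936.

\bibitem[Wyner(1988)]{wyner88}
Wyner, A. D. (1988). Capacity and error exponent for the direct detection photon channel, I and II. \emph{IEEE Trans. Inform. Theory} \textbf{34} 1449--1471.

\end{thebibliography}

\end{document}
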